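# Iteration bounds for path-following interior-point methods on the continuous controlled tabular adjustment problem in terms of the number of rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lesaja, Oganian, Williams, Iacob and Iqbal proved an $O(\sqrt n\log\frac n\varepsilon)$ iteration bound for a short-step interior-point method (IPM), where $n$ is the number of complementary pairs. They applied the method to continuous $\ell_1$ Controlled Tabular Adjustment (CTA). We study how far the factor $\sqrt n$ can be lowered on this application by feasible methods that move along line segments in a constant-size neighborhood of the central path.

Consider two-way tables with unit weights and integer data, where the data, the initial duality gap and $1/\varepsilon$ are polynomially bounded. If the number of rows is fixed, the Mizuno–Todd–Ye predictor-corrector method with a small neighborhood needs only $n^{1/4}(\log n)^{O(1)}$ iterations from a well-centered start. The exponent $1/4$ is optimal, and it persists for $o(\log n/\log\log n)$ rows. In contrast, we construct tables with at most $3\log_2 n$ rows, structural zeros and one sensitive cell on which every method of the above type needs $\Omega(\sqrt n/\log^2 n)$ steps.

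**Keywords** Controlled Tabular Adjustment, Interior-Point Methods, Central Path, Iteration Bounds, Lower Bounds

**AMS 2010 subject classifications** 90C51, 90C05, 90C33

## 1. Introduction

The subject of this paper is the continuous $\ell_1$ Controlled Tabular Adjustment (CTA) problem. Given a two-way table $(a_{ij})$ with $r$ rows, one seeks deviations $\delta_{ij}$ that solve

$$
\min\ \sum_{i,j}w_{ij}|\delta_{ij}|\quad\text{s.t.}\quad \sum_j\delta_{ij}=0,\quad \sum_i\delta_{ij}=0,\quad l_{ij}\le\delta_{ij}\le u_{ij}. \tag{1}
$$

The model comes from statistical disclosure limitation [3, 5]. The bounds move the sensitive cells away from their true values, and the equations preserve the margins.

Lesaja et al. [10] analyzed an Interior-Point Method (IPM) for the monotone Linear Complementarity Problem (LCP), based on a new logarithmic kernel function. Its short-step version needs $O(\sqrt n\log\frac n\varepsilon)$ iterations. They applied the method to the Linear Optimization (LO) formulation of (1), using a test table with three rows and unit weights. Their bound uses none of this structure. We ask how much can be gained from it.

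Three lines of earlier work bear on this question. The first concerns adaptive steps. Sonnevend, Stoer and Zhao [15] bounded the number of steps by a curvature integral and obtained exponents such as $1/4$ and $3/8$ for special classes of LO problems. This is the work closest to our upper bound. The adaptive method that we use is due to Mizuno, Todd and Ye [13].

The second line exploits the structure of the constraint matrix. The method of Lee and Sidford [9] replaces $n$ by the rank, but the rank is of order $n$ for a full table with a fixed number of rows. The flow methods of Mądry [11] and of Axiotis, Mądry and Vladu [2] reweight the barrier, and the latter reaches the exponent $1/3$ for unit capacities. Vladu [17] obtained that exponent for problems defined by M-matrices.

The third line consists of lower bounds. Todd and Ye [16] proved an $\Omega(n^{1/3})$ bound for long-step methods. Deza, Nematollahi and Terlaky [7] bent the central path by repeating constraints of a Klee–Minty cube. Mut and Terlaky [14] used such cubes to show that a predictor-corrector method can need $n^{1/2-\eta}$ iterations for any $\eta>0$. This is the work closest to our lower bounds. Allamigeon et al. [1] obtained exponential bounds, using very large coefficients.

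We show that the worst case for (1) is governed by the number of rows. Let the data be integers and let the weights lie in $\{1,\dots,W\}$. Let $L$, defined in Section 4, be the logarithm of a product of the dimensions, the size of the data, the initial barrier parameter and $1/\varepsilon$.

- From a well-centered start, the predictor-corrector method needs at most $n^{1/4}(Cr^3WL)^{r+2}$ iterations, for all cell bounds and sensitive cells that admit an interior point (Theorem 4.1).
- Two rows can force $\Omega(n^{1/4}\sqrt W)$ steps, for $W$ up to order $\sqrt n$ (Theorem 5.3). Thus the exponent $1/4$ is optimal, and a restriction on the weights is necessary.
- With unit weights and one sensitive cell, $6d+5$ rows can force $\Omega(n^{1/4}2^{d/2}d^{-3/4})$ steps when $n$ is at least a constant times $d^44^d$ (Theorem 5.4). In particular, $3\log_2n$ rows can force $\Omega(\sqrt n/\log^2n)$ steps.

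The lower bounds hold for all feasible methods that move along segments in a neighborhood of constant size, with any search directions and step sizes. They do not cover long-step neighborhoods. We are not aware of earlier upper or lower bounds that depend on the number of rows in this way. All results concern iteration counts of general-purpose IPMs. As a flow problem, (1) can be solved in almost-linear time by specialized algorithms [4].

Section 2 describes the LO formulation and the methods. Section 3 eliminates the columns of the table, and Section 4 derives the upper bound. The lower bounds are proved in Section 5, and Section 6 contains concluding remarks.

## 2. Path-following IPMs for the CTA problem

### 2.1. The LO formulation

We assume throughout that $r\ge2$, that the $a_{ij}\ge0$ and $l_{ij}\ge-a_{ij}$ are integers, that each $u_{ij}$ is an integer or $+\infty$, and that $w_{ij}\in\{1,\dots,W\}$. Let $U\ge1$ bound the column totals of the table. A sensitive cell has $l_{ij}>0$ or $u_{ij}<0$. A *structural zero* has $a_{ij}=l_{ij}=u_{ij}=0$.

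As in [10, (57)], each deviation is split as $\delta=\delta^+-\delta^-$, with cost $w(\delta^++\delta^-)$ and bounds

$$
\max(l,0)\le\delta^+\le\max(u,0),\qquad \max(-u,0)\le\delta^-\le\max(-l,0).
$$

We use $\delta^+-\max(l,0)$ and $\max(-l,0)-\delta^-$ as variables, and delete those whose range is a single point. The two variables of a cell add up to $\delta-l$. Up to a constant in the objective, the problem becomes

$$
\min\ c^T\xi\quad\text{s.t.}\quad \sum_{p:\,i(p)=i}\xi_p=b_i,\quad \sum_{p\in E_j}\xi_p=b'_j,\quad 0\le\xi_p\le u_p. \tag{2}
$$

Here $i(p)$ is the row of variable $p$, and $E_j$ is the set of variables of column $j$. All finite data are integers, $|c_p|\le W$, $|E_j|\le 2r$ and $b'_j\le U$. Distinct variables of one column have distinct pairs $(i(p),c_p)$. We assume the interior-point condition (IPC), that is, some feasible $\xi$ satisfies $0<\xi<u$.

Let $x\in\mathbf R^n$ list all $\xi_p$ and all finite slacks $u_p-\xi_p$, and let $s$ be the vector of corresponding dual variables. We assume $n\ge2$. Products, quotients and logarithms of vectors are taken componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm.

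The optimality conditions of (2) form a monotone LCP with $n$ complementary pairs. Any two feasible pairs $z=(x,s)$ and $z'=(x',s')$ satisfy

$$
(x-x')^T(s-s')=0. \tag{3}
$$

Consequently the *level* $\mu_z=x^Ts/n$ is affine along feasible segments. Since the feasible set of (2) is bounded, for every $\mu>0$ there is a unique $\mu$-center $z(\mu)$, with $x(\mu)s(\mu)=\mu e$. It depends smoothly on $\mu$.

### 2.2. Neighborhoods of the central path

**Definition 2.1.** For $\beta>0$, let

$$
\mathcal N(\beta)=\{z>0\text{ feasible}:\ \|xs-\mu_ze\|\le\beta\mu_z\}.
$$

A *$\beta$-path* is a polygonal curve contained in $\mathcal N(\beta)$. Values $\beta\ge1$ are allowed, and the level need not be monotone along the curve.

**Remark 2.2.** The barrier function of [10] is $\Psi(v)=\sum_i\psi(v_i)$, where $v=\sqrt{xs/\mu}$ and

$$
\psi(t)=\tfrac12(t^2-1)+2\ln(1+1/t)-2\ln2 .
$$

For fixed $\mu$, it is convex along feasible segments. Indeed, $\|v\|^2$ is affine, and $\ln(1+1/v_i)$ is an increasing convex function of $-\ln x_i-\ln s_i$. Hence, if $\Psi\le\tau$ at both ends of a step, where $\tau\ge1$, then $\Psi\le\tau$ on the whole step.

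Since $\psi(t)\ge\frac12(t-1)^2$ [10, Corollary 3.7], we then have $\|v-e\|\le\sqrt{2\tau}$. The vector $\bar v=\sqrt n\,v/\|v\|=\sqrt{xs/\mu_z}$ satisfies $\|\bar v-e\|\le2\|v-e\|$. Therefore

$$
\|\bar v^2-e\|\le8\tau+2\sqrt{8\tau}\le14\tau,
$$

and the step lies in $\mathcal N(14\tau)$. The short-step method of [10] keeps $\Psi$ bounded by a constant [10, (42)]. It therefore traces a $\beta$-path with constant $\beta$, and so does every modification of it that keeps $\Psi$ bounded.

**Lemma 2.3.** If $z\in\mathcal N(\beta)$ has level $\mu$, then $\|z/z(\mu)-e\|\le\beta^2+2\beta$.

*Proof.* Put $\tilde x=x/x(\mu)$, $\tilde s=s/s(\mu)$ and $v=\sqrt{\tilde x\tilde s}$. Then $\|v-e\|\le\|v^2-e\|\le\beta$. By (3), $(\tilde x-e)^T(\tilde s-e)=0$, which is equivalent to $\|\sqrt{\tilde x}-\sqrt{\tilde s}\|=\|v-e\|$. The same orthogonality gives

$$
\|z/z(\mu)-e\|=\|\tilde x+\tilde s-2e\|=\big\|(\sqrt{\tilde x}-\sqrt{\tilde s})^2+2(v-e)\big\|\le\beta^2+2\beta.\qquad\square
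$$

### 2.3. The predictor-corrector method

The upper bound is proved for the method of [13], with the parameters in Figure 1. Both search directions preserve the linear feasibility equations.

> **Input:** an accuracy $\varepsilon\in(0,1]$ and a point $z\in\mathcal N(1/100)$.
>
> **while** $n\mu_z>\varepsilon$ **do**
>
> 1. Solve $s\Delta x+x\Delta s=-xs$.
> 2. Find the largest $\theta\le1-\varepsilon/(n\mu_z)$ with $[z,z+\theta\Delta z]\subset\mathcal N(1/50)$, and set $z:=z+\theta\Delta z$.
> 3. Solve $s\Delta x+x\Delta s=\mu_ze-xs$, and set $z:=z+\Delta z$.

Figure 1. Predictor-corrector IPM.

The predictor multiplies the level by $1-\theta$, and the corrector preserves it. Orthogonal directions satisfy the standard estimate [13]

$$
\|\Delta x\Delta s\|\le2^{-3/2}\|(xs)^{-1/2}(s\Delta x+x\Delta s)\|^2 .
$$

For the corrector, the right-hand side is less than $\mu_z/100$. Thus the corrector stays in $\mathcal N(1/50)$ and ends in $\mathcal N(1/100)$. The method traces a $\frac1{50}$-path with two segments per iteration.

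## 3. Column solutions and their properties

### 3.1. Elimination of the columns

Put $\sigma_p(\xi)=1/\xi-1/(u_p-\xi)$, omitting the second term if $u_p=\infty$. This function is strictly decreasing.

**Definition 3.1.** For $y=(\pi,t)\in\mathbf R^r\times\mathbf R$, the *column solution* $\hat\xi(y)$ is the minimizer of

$$
\sum_p(tc_p-\pi_{i(p)})\xi_p-e^T\ln x
$$

subject to $0<\xi<u$ and the column equations of (2). The corresponding vector $x$ is denoted by $\hat x(y)$. The residual of the row equations is denoted by $\rho(y)\in\mathbf R^r$.

The minimizer exists by the IPC, is unique, and is real analytic in $y$ by the implicit function theorem. It is characterized by the column equations together with

$$
\sigma_p(\xi_p)-\sigma_q(\xi_q)=\ell_{pq}(y):=t(c_p-c_q)-\pi_{i(p)}+\pi_{i(q)}\qquad(p,q\in E_j). \tag{4}
$$

Let $\mathcal L$ be the set of linear forms $\ell_{pq}$, where $p\ne q$ belong to a common column. These forms are nonzero. However many columns the table has,

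$$
|\mathcal L|\le J:=5r^2W .
$$

We measure their values on the logarithmic scale $\lambda$ defined by

$$
m(h)=\max\{|h|,1/U\},\qquad \lambda(h)=\int_0^h\frac{dh'}{m(h')} .
$$

We first rewrite (4) in local coordinates. Fix a point $y^0$, a direction $\dot y$ and a nonempty column $E_j$. Put $\xi^0=\hat\xi(y^0)$ and $\kappa_p=|\sigma_p'(\xi_p^0)|^{-1/2}$, and let $q\in E_j$ maximize $\kappa_q$. Then

$$
\kappa_p\le\min\{\xi_p^0,u_p-\xi_p^0\}\le U,\qquad |\sigma_p(\xi^0_p)|\le1/\kappa_p .
$$

By (4) and the choice of $q$, we have $|\ell_{pq}(y^0)|\le2/\kappa_p$. Hence

$$
\kappa_p\,m(\ell_{pq}(y^0))\le2\qquad(p\in E_j). \tag{5}
$$

Write $\xi_p=\xi_p^0+\kappa_p\eta_p$. The numbers $\alpha=\kappa_p/\xi^0_p$ and $\bar\alpha=\kappa_p/(u_p-\xi_p^0)$ satisfy $\alpha^2+\bar\alpha^2=1$. For $|\eta_p|<1$ we obtain

$$
\kappa_p\big(\sigma_p(\xi_p)-\sigma_p(\xi_p^0)\big)=-\eta_p+g_p(\eta_p),\qquad g_p(\eta)=\sum_{k\ge2}\big((-1)^k\alpha^{k+1}-\bar\alpha^{k+1}\big)\eta^k .
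$$

The coefficients of $g_p$ are at most $1$ in modulus. Thus $|g_p'(\eta)|\le(8/7)^2-1<1/3$ for complex $|\eta|\le1/8$.

At $y=y^0+\zeta\dot y$, the column equation says that $\kappa^T\eta=0$. Equations (4) say that $-\eta+g(\eta)-\zeta\varphi$ is a multiple of $\kappa$, where $\varphi_p=\kappa_p\ell_{pq}(\dot y)$. If $\Pi$ is the orthogonal projection onto $\kappa^\perp$, the two conditions together are equivalent to

$$
\eta=\Pi\big(g(\eta)-\zeta\varphi\big). \tag{6}
$$

**Lemma 3.2.** For all $y,y'\in\mathbf R^{r+1}$,

$$
\|\ln\hat x(y')-\ln\hat x(y)\|_\infty\le2\sum_{\ell\in\mathcal L}|\lambda(\ell(y'))-\lambda(\ell(y))| .
$$

*Proof.* Let $y^0\in[y,y']$ and $\dot y=y'-y$. Differentiating (6) at $\zeta=0$ gives $\dot\eta=-\Pi\varphi$. Both slacks of $\xi_p^0$ are at least $\kappa_p$. Hence every component of $\ln\hat x$ belonging to this column has derivative at most $\|\varphi\|$ in modulus.

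The forms $\ell_{pq}$ with $p\ne q$ and $q$ fixed are distinct. So (5) gives

$$
\|\varphi\|\le2\sum_{\ell\in\mathcal L}\frac{|\ell(\dot y)|}{m(\ell(y^0))}.
$$

Every form is monotone along the segment, and integration proves the claim. $\square$

**Lemma 3.3.** Let $T$ be the Taylor polynomial of $\rho$ of degree $K$ at $y^0$. If $|\lambda(\ell(y))-\lambda(\ell(y^0))|\le1/(100r)$ for all $\ell\in\mathcal L$, then

$$
\|\rho(y)-T(y)\|_1\le nU2^{-K}.
$$

*Proof.* Take $\dot y=y-y^0$. Since $\ln m$ is $1$-Lipschitz as a function of $\lambda$, the hypothesis gives $|\ell(\dot y)|\le m(\ell(y^0))/(50r)$. By (5), $\|\varphi\|\le\sqrt{2r}/(25r)\le1/25$.

Let $\zeta$ be complex with $|\zeta|<2$. On the complex Euclidean ball $\|\eta\|\le1/8$, the right-hand side of (6) is $\frac13$-Lipschitz and has norm at most $\frac1{24}+\frac2{25}<\frac18$. It therefore has a fixed point $\eta(\zeta)$. As the uniform limit of the iterates starting at $0$, this fixed point is holomorphic in $\zeta$ and real for real $\zeta$.

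It follows that $\hat\xi_p(y^0+\zeta\dot y)-\xi_p^0$ extends holomorphically to $|\zeta|<2$, with modulus at most $U$. By Cauchy's estimates, its Taylor polynomial of degree $K$ has error at most $U2^{-K}$ at $\zeta=1$. Summing over the at most $n$ variables completes the proof. $\square$

### 3.2. The central path in the space of row multipliers

Call two rows adjacent if they have variables in a common column. The $\mu$-center satisfies $x(\mu)=\hat x(y(\mu))$, where $y(\mu)=(\pi(\mu),1/\mu)$ and $\rho(y(\mu))=0$. By (4), $\pi(\mu)$ is determined up to a constant on each connected component of rows. We set one entry to zero in each component. Then $y(\mu)$ is continuous.

Put $R=2n^2UW/\varepsilon$.

**Lemma 3.4.** If $\mu\ge\varepsilon/n$, then $x(\mu)\ge e/R$, and $|\ell(y(\mu))|\le2R$ for all $\ell\in\mathcal L$.

*Proof.* The feasible set of (2) is a capacitated transportation polytope with integer data, so its vertices are integral. By the IPC, for each index $k$ some vertex $\xi'$ has $x'_k\ge1$. Therefore

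$$
\frac{\mu}{x_k(\mu)}=s_k(\mu)\le (x')^Ts(\mu)=n\mu+c^T(\xi'-\xi(\mu))\le n\mu+nUW .
$$

This proves the first claim. The second follows from (4). $\square$

**Lemma 3.5.** Let $\mu\ge\varepsilon/n$ and $y=(\pi,1/\mu)$. If $\|\rho(y)\|_1\le1/(4rR)$, then

$$
\Lambda:=\max_{\ell\in\mathcal L}|\ell(y)-\ell(y(\mu))|\le32rR^2\|\rho(y)\|_1 .
$$

*Proof.* We may assume $\Lambda>0$. Write $\xi=\hat\xi(y)$ and $\xi^*=\xi(\mu)$. These vectors have the same column sums. By (4) and the monotonicity of $\sigma_p$,

$$
\sum_p|\sigma_p(\xi_p)-\sigma_p(\xi^*_p)|\,|\xi_p-\xi_p^*|=(\pi-\pi(\mu))^T\rho(y).
$$

On each component of rows, the entries of $\rho(y)$ sum to zero, and the entries of $\pi-\pi(\mu)$ differ by at most $r\Lambda$. Hence the right-hand side is at most $r\Lambda\|\rho(y)\|_1$.

By (4), some $p$ satisfies $|\sigma_p(\xi_p)-\sigma_p(\xi_p^*)|\ge\Lambda/2$. For this $p$,

$$
|\xi_p-\xi^*_p|\le2r\|\rho(y)\|_1\le\frac1{2R}.
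$$

Lemma 3.4 now shows that $|\sigma_p'|\le8R^2$ between $\xi_p$ and $\xi_p^*$. Thus $\Lambda/2\le16rR^2\|\rho(y)\|_1$. $\square$

## 4. Analysis of the algorithm for tables with few rows

Let $\mu^0\ge1$ be an upper bound on the level of the starting point, and put

$$
L=\ln\frac{nrUW\mu^0}{\varepsilon}.
$$

In this section, $C$ denotes absolute constants, which may differ from line to line.

**Theorem 4.1.** Under the assumptions of Section 2.1, the algorithm in Figure 1 stops after at most

$$
n^{1/4}\,(Cr^3WL)^{r+2}
$$

iterations.

The analysis has three parts.

- Each iteration moves $\ln z(\mu)$ by a constant in the $\ell_4$-norm. The use of this norm to measure progress is familiar from [11].
- The curve $y(\mu)$ cannot oscillate often, because it lies in a thin set described by polynomials of low degree in $r+1$ variables. This bounds the movement in the $\ell_\infty$-norm.
- Interpolation between the $\ell_2$- and $\ell_\infty$-norms gives the iteration bound.

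Degree bounds were applied to the exact central path in [6]. Applying them to Taylor approximations is a standard device of quantitative real geometry [18]. We use the following consequence of Milnor's theorem [12, Theorem 3]:

*A subset of $\mathbf R^k$ defined by non-strict polynomial inequalities whose degrees sum to at most $\Delta$ has at most $(\Delta+2)^k$ connected components.*

*Proof of Theorem 4.1.* Omit the last iteration, and let $\mu_0>\mu_1>\dots>\mu_N\ge\varepsilon/n$ be the successive levels. Put $h_k=\ln z(\mu_k)-\ln z(\mu_{k-1})$.

**Step 1:** *Show that $\|h_k\|_4\ge1/30$.*

Let the predictor move from $z$, of level $\mu$, to $z'$, of level $\mu'=(1-\theta)\mu$. Since this is not the last iteration, $\|x's'-\mu'e\|=\mu'/50$. We also have

$$
x's'-\mu'e=(1-\theta)(xs-\mu e)+(x'-x)(s'-s).
$$

Hence $\|(x'-x)(s'-s)\|\ge\mu'/100$.

Suppose that $\|\ln z'-\ln z\|_4<0.1$. Then $\mu'\ge\exp(-0.2)\mu>0.81\mu$, and $|z'-z|\le1.06\,z\,|\ln z'-\ln z|$ componentwise. Since $xs\le1.01\mu e$, it follows that

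$$
\|(x'-x)(s'-s)\|\le\frac{1.06^2\cdot1.01}{\sqrt2}\,\mu\,\|\ln z'-\ln z\|_4^2<\frac{0.81\mu}{100},
$$

a contradiction. So $\|\ln z'-\ln z\|_4\ge0.1$. By Lemma 2.3,

$$
\|\ln z-\ln z(\mu)\|+\|\ln z'-\ln z(\mu')\|\le1.05\,(0.0201+0.0404)<0.064 .
$$

The triangle inequality proves the claim.

**Step 2:** *Cover the relevant part of $\mathbf R^{r+1}$ by few boxes.*

We have $\lambda(2R)=1+\ln(2RU)\le CL$. Choose a grid of at most $CrL$ points in $[-2R,2R]$, including both endpoints, whose consecutive $\lambda$-values differ by at most $1/(100r)$. Consider the hyperplanes on which some $\ell\in\mathcal L$ takes a grid value. There are at most $Cr^3WL$ of them, so they cut $\mathbf R^{r+1}$ into at most $(Cr^3WL)^{r+1}$ open cells.

A *box* is the closure of a cell contained in the region $\{y:|\ell(y)|\le2R\text{ for all }\ell\in\mathcal L\}$. Each box is defined by at most $2J$ linear inequalities. The region is convex and has interior points, so the boxes cover it. By Lemma 3.4, they cover the curve $y(\mu)$ for $\mu\ge\varepsilon/n$.

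**Step 3:** *Enclose the curve in a thin semialgebraic set.*

Put

$$
\omega=\frac1{4Jn},\qquad \omega'=\frac{\omega}{64r^2R^2U},\qquad K=\Big\lceil\log_2\frac{nU}{\omega'}\Big\rceil\le CL .
$$

For each box $\mathcal B$, let $T_{\mathcal B}$ be the Taylor polynomial of $\rho$ of degree $K$ at some point of $\mathcal B$. By Lemma 3.3, $\|\rho-T_{\mathcal B}\|_1\le\omega'$ on $\mathcal B$. Hence the set

$$
\Gamma=\bigcup_{\mathcal B}\{y\in\mathcal B:\ \|T_{\mathcal B}(y)\|^2\le(\omega')^2\}
$$

contains $y(\mu)$ for all $\mu\ge\varepsilon/n$.

Conversely, $\|\rho\|_1\le2r\omega'\le1/(4rR)$ on $\Gamma$. Since $\lambda$ is $U$-Lipschitz, Lemma 3.5 gives

$$
|\lambda(\ell(y))-\lambda(\ell(y(\mu)))|\le\omega\qquad\text{for }\ell\in\mathcal L,\ \ y=(\pi,1/\mu)\in\Gamma,\ \ \mu\ge\varepsilon/n. \tag{7}
$$

**Step 4:** *Bound the number of crossings of any value.*

Fix $\ell\in\mathcal L$ and put $\lambda_k=\lambda(\ell(y(\mu_k)))$. Say that iteration $k$ *crosses* a number $\bar\lambda$ if $\bar\lambda$ lies between $\lambda_{k-1}$ and $\lambda_k$, at distance more than $\omega$ from both.

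Let $Z=\Gamma\cap\{y:\ell(y)=\lambda^{-1}(\bar\lambda)\}$. The part of $Z$ contributed by one box is defined by inequalities of total degree at most $2J+2K+2$. By Milnor's bound and Step 2, the number of components of $Z$ is at most

$$
Q:=(Cr^3WL)^{2r+2}.
$$

Suppose that iteration $k$ crosses $\bar\lambda$. By continuity, the curve $y(\mu)$ meets $Z$ in the slab $1/\mu_{k-1}<t<1/\mu_k$. By (7), $Z$ meets neither of the hyperplanes bounding this slab. The slab therefore contains a whole component of $Z$. The slabs are disjoint, so at most $Q$ iterations cross $\bar\lambda$.

**Step 5:** *Bound the total movement in the $\ell_\infty$-norm.*

Integrating the bound of Step 4 over $|\bar\lambda|\le\lambda(2R)$ gives

$$
\sum_{k=1}^N|\lambda_k-\lambda_{k-1}|\le2\lambda(2R)Q+2\omega N .
$$

We sum over $\ell\in\mathcal L$ and apply Lemma 3.2. Since $s(\mu)=\mu/x(\mu)$ and $\ln(\mu_0/\mu_N)\le L$, we obtain

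$$
\sum_{k=1}^N\|h_k\|_\infty\le4J\lambda(2R)Q+\frac Nn+L\le V+\frac Nn,\qquad V:=(Cr^3WL)^{2r+3}. \tag{8}
$$

**Step 6:** *Bound the number of iterations.*

The derivatives of $\ln x(\mu)$ and $\ln s(\mu)$ with respect to $\ln\mu$ add up to $e$, and they are orthogonal by (3). Thus the derivative of $\ln z(\mu)$ has norm $\sqrt n$, and $\sum_k\|h_k\|\le\sqrt n\,L$.

Now use Step 1, the inequality $\|h\|_4^2\le\|h\|\,\|h\|_\infty$, the Cauchy–Schwarz inequality and (8):

$$
\frac N{30}\le\sum_k\|h_k\|_4\le\Big(\sqrt n\,L\,\big(V+N/n\big)\Big)^{1/2}.
$$

It follows that $N\le30\,n^{1/4}\sqrt{LV}+900L$, which proves the theorem. $\square$

**Corollary 4.2.** Let $W=1$, and let $U$, $\mu^0$ and $1/\varepsilon$ be bounded by a fixed polynomial in $n$. Then the algorithm needs $O(n^{1/4}\log^{r+2}n)$ iterations for each fixed $r$. It needs at most $n^{1/4+o(1)}$ iterations if $r=o(\log n/\log\log n)$.

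## 5. Lower bounds

### 5.1. The progress along one segment

Fix $\beta>0$ and put $C_\beta=\sqrt{11\beta}+2\beta^2+4\beta$. Let $I$ be the set of variables of (2) with $u_p=1$.

**Lemma 5.1.** If a segment in $\mathcal N(\beta)$ has endpoints of levels $\mu$ and $\mu'$, then $\|\xi_I(\mu')-\xi_I(\mu)\|_4\le C_\beta$.

*Proof.* Let the endpoints be $z$ and $z'$, with $\mu'\le\mu$. Let $\bar z$ be the midpoint, whose level is $\bar\mu=(\mu+\mu')/2$.

For $p\in I$ with $\xi'_p\ne\xi_p$, exactly one of $\xi_p$ and $1-\xi_p$ increases from $z$ to $z'$. Consider that component of $x$ and its dual variable, and drop the index. Then $0<\Delta x<1$ and $0<\bar x<1$. Put $E=xs-\mu$, and define $E'$ and $\bar E$ in the same way. Direct expansion gives

$$
\Delta x\Delta s=2(E+E'-2\bar E),\qquad \bar s\Delta x+\bar x\Delta s=\mu'-\mu+E'-E .
$$

Multiplying the second identity by $\Delta x$ and using the first, we get

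$$
\bar s(\Delta x)^2\le3|E|+3|E'|+4|\bar E|.
$$

Since $\bar s\ge\bar x\bar s\ge\bar\mu-|\bar E|$, it follows that

$$
\bar\mu(\Delta x)^2\le3|E|+3|E'|+5|\bar E| .
$$

Taking Euclidean norms over $p\in I$ gives $\|\xi'_I-\xi_I\|_4^2\le11\beta$. By Lemma 2.3, replacing either endpoint by its center changes $\xi_I$ by at most $\beta^2+2\beta$ in norm. $\square$

**Lemma 5.2.** Let $\mu_0>\dots>\mu_k$ and $\nu\ge(8C_\beta)^4$. Suppose that, for each $j$, at least $\nu$ components of $\xi_I(\mu_j)-\xi_I(\mu_{j-1})$ have modulus at least $1/4$. Then every $\beta$-path from a level at least $\mu_0$ to a level at most $\mu_k$ has at least $k\nu^{1/4}/(8C_\beta)$ segments.

*Proof.* Let the path have $N$ segments. The levels of its vertices and the $\mu_j$ divide $[\mu_k,\mu_0]$ into at most $N+k$ intervals. Each interval is the range of levels of a part of one segment. Lemma 5.1 and the triangle inequality give $k\nu^{1/4}/4\le(N+k)C_\beta$. The claim follows from $\nu^{1/4}\ge8C_\beta$. $\square$

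We call a $\beta$-path *complete* if it starts at a level at least $1$ and ends with duality gap $x^Ts\le1$.

### 5.2. Tables defined by networks

Consider a directed multigraph without loops in which each of the $M$ arcs lies on a directed cycle. Give each arc $p$ a positive integer capacity $u_p$ and a weight $w_p$.

The associated table has one row per node and one column per arc. In the column of an arc $p=(X,Y)$, the entry is $u_p$ in row $X$ and $0$ in row $Y$. Both cells have weight $w_p$, and their released values must lie in $[0,u_p]$. All other cells are structural zeros.

The two deviations in column $p$ are then $-f_p$ and $f_p$, with $0\le f_p\le u_p$. The row equations say that $f$ is a circulation. We have $n=4M$, and a small positive circulation verifies the IPC.

The cost and the logarithmic barrier of the table are both twice those of the circulation problem. Hence, at the $\mu$-center, there are node potentials $\pi$ with

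$$
\frac{\mu}{f_p}-\frac{\mu}{u_p-f_p}=w_p+\pi_X-\pi_Y\qquad(p=(X,Y)). \tag{9}
$$

In particular, identical parallel arcs carry equal flows. Multiplying (9) by $f_p$ and summing gives

$$
\sum_pw_pf_p\le M\mu. \tag{10}
$$

An arc of capacity $2M$ is called *wide*. If $\mu\le1$, then (9) and (10) imply that

$$
0\le\frac\mu{f_p}-(w_p+\pi_X-\pi_Y)\le\mu\qquad\text{for every wide arc }p=(X,Y). \tag{11}
$$

**Theorem 5.3.** For all integers $W\ge1$ and $\nu\ge(8C_\beta)^4$, there is a table with two rows, weights in $\{1,\dots,W\}$, $n=\Theta(\nu W^2)$ and $U\le n$, on which every complete $\beta$-path has at least

$$
\frac{W\nu^{1/4}}{8C_\beta}=\Omega_\beta\big(n^{1/4}\sqrt W\big)
$$

segments.

*Proof.* Take two nodes $X$ and $Y$. For each $j=1,\dots,W$, take $\nu$ arcs $(X,Y)$ of capacity $1$ and weight $j$. Add $16W^2\nu$ wide arcs $(Y,X)$ of weight $W$. Put $\chi=\pi_Y-\pi_X$, which is continuous in $\mu$ by (9).

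Suppose that $\chi\le W+1$ at $\mu=1/4$. By (11), each wide arc carries at least $1/(16W)$. Their total flow is then at least $W\nu$, which is impossible at an interior point. So $\chi>W+1$ at $\mu=1/4$.

At $\mu=1/n$, all flows are at most $1/4$ by (10). Equation (9) for an arc $(X,Y)$ of weight $1$ then gives $\chi<1$.

There are therefore decreasing levels in $[1/n,1/4]$ at which $\chi=W+1,W,\dots,1$. By (9), the unit arcs of weight $j$ carry at least $3/4$ when $\chi=j+1$, and exactly $1/2$ when $\chi=j$. Lemma 5.2 applies with $k=W$. $\square$

For $W=1$, this shows that the exponent in Corollary 4.2 is optimal. For fixed $\nu$ and growing $W$, it gives $\Omega_\beta(\sqrt n)$ segments with two rows.

### 5.3. Unit weights and logarithmically many rows

**Theorem 5.4.** For all integers $d\ge2$ and $\nu\ge\max\{d,(8C_\beta)^4\}$, there is a table with $6d+5$ rows, unit weights, one sensitive cell, $n=\Theta(\nu d^34^d)$ and $U\le n$, on which every complete $\beta$-path has at least

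$$
\frac{2^d\nu^{1/4}}{16C_\beta}=\Omega_\beta\big(n^{1/4}\,2^{d/2}d^{-3/4}\big)
$$

segments.

The construction starts from the counting network of Disser and Skutella [8], which goes back to Zadeh [19]. That network needs exponentially growing costs, while our weights must all equal $1$. We produce the costs from the barrier terms of many parallel arcs, in the spirit of the repeated constraints of [7]. These costs are accurate only on the scale of each stage of the network, so the argument must tolerate errors of that size.

*The counter.* Take nodes $A_0,\dots,A_d$ and $B_0,\dots,B_d$, and put $G_i=25\,i\,2^i$. The nodes are joined by the following *links*, each with a capacity and a price $g$.

| Stage | Links | Capacity | Price $g$ |
|---|---|---|---|
| $0$ | $(A_0,B_0)$ | $\nu$ | $0$ |
| $i=1,\dots,d$, straight | $(A_i,A_{i-1})$, $(B_{i-1},B_i)$ | $\nu2^{i-1}$ | $0$ |
| $i=1,\dots,d$, cross | $(A_i,B_{i-1})$, $(A_{i-1},B_i)$ | $\nu2^{i-1}$ | $G_i$ |

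*The network.* Put

$$
D=400\,d\,2^d,\qquad S=200D\nu,\qquad P=20D\nu2^d .
$$

Replace each link $(X,Y)$ by a new node $Z$ and the following arcs:

- one *valve* $(X,Z)$ with the capacity of the link, except at stage $0$, where we take $\nu$ valves of capacity $1$;
- $S(2D-g-1)$ wide arcs $(Z,Y)$;
- $S(g+1)$ wide arcs $(Y,Z)$.

Finally, add $P$ wide *return arcs* $(B_d,A_d)$. All weights are $1$. Every arc lies on a directed cycle. The network has $6d+3$ nodes and $\Theta(\nu dD^2)$ arcs.

*The table.* To the associated table, append two rows and two columns containing a separate $2\times2$ block. Its entries are $2$, its released values must lie in $[0,4]$, and one of its cells must increase by at least $1$. The other new cells are structural zeros. This block does not affect (9). The claims about the number of rows, $n$ and $U$ follow.

*Proof of Theorem 5.4.* We consider $\mu$-centers with

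$$
\frac1{200D}\le\mu\le\frac1{10D}. \tag{12}
$$

A *link flow* is a flow from $A_d$ to $B_d$ on the links that respects their capacities. The flows through the valves at the center define a link flow $F$. Its value $\phi$ is the total flow on the return arcs.

**Step 1:** *Determine the effective cost of a link.*

For a link $(X,Y)$ of stage $i$, put $\gamma=1+\pi_Y-\pi_Z$. Let $\varrho^+$ and $\varrho^-$ be the values of $\mu/f_p$ on its wide arcs $(Z,Y)$ and $(Y,Z)$, respectively. By (11),

$$
\gamma\le\varrho^-\le\gamma+\frac1D,\qquad 2\le\varrho^++\varrho^-\le2+\frac2D .
$$

Conservation at $Z$ says that the flow $F_{XY}$ on this link equals $\mu S\big((2D-g-1)/\varrho^+-(g+1)/\varrho^-\big)$. Equivalently,

$$
D\varrho^-=(g+1)\frac{\varrho^++\varrho^-}2+\frac{\varrho^+\varrho^-}2\cdot\frac{F_{XY}}{\mu S}.
$$

Here $g+1\le D$, $\varrho^+\varrho^-\le2$, $\mu S\ge\nu$ and $0\le F_{XY}\le\nu2^i$. So the right-hand side lies between $g+1$ and $g+2+2^i$. Therefore

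$$
0\le D\gamma-g\le3\cdot2^i. \tag{13}
$$

**Step 2:** *Show that $F$ is nearly optimal for the effective costs.*

For a valve of the link $(X,Y)$, the right-hand side of (9) equals $\gamma+\pi_X-\pi_Y$. For any $f'_p\in[0,u_p]$, the product of the left-hand side of (9) with $f_p-f_p'$ is at most $\mu$. There are $\nu+4d\le5\nu$ valves.

Put $\chi=\pi_{B_d}-\pi_{A_d}$, and regard $\gamma$ and $g$ as vectors indexed by the links. Summing over the valves, we find that every link flow $F'$ of value $\phi'$ satisfies

$$
\gamma^T(F-F')+\chi(\phi'-\phi)\le5\nu\mu\le\frac{\nu}{2D}. \tag{14}
$$

**Step 3:** *Show that the stage-$0$ valves record the parity of $\phi/\nu$.*

Let $\phi_i$ be the flow that $F$ sends from $A_i$ to $B_i$ through stages $0,\dots,i$. Thus $\phi_d=\phi$. Each straight link of stage $i$ carries at most $\min\{\phi_i,\nu2^{i-1}\}$. By conservation, the two straight flows add up to $\phi_i+\phi_{i-1}$. Their total shortfall from these upper bounds is

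$$
\epsilon_i=\min\{\phi_i,\nu2^i-\phi_i\}-\phi_{i-1}\ge0 .
$$

Each cross flow equals $\phi_i$ minus one of the straight flows.

For every value in $[0,\nu2^d]$, setting all shortfalls to zero defines a link flow. Let $F^*$ be this flow for the value $\phi$, and put $\Delta_i=\phi_i-\phi_i^*$. We have $\Delta_d=0$, and the map $t\mapsto\min\{t,\nu2^i-t\}$ is $1$-Lipschitz. Downward induction gives

$$
|\Delta_i|\le\sum_{l>i}\epsilon_l,\qquad -\Delta_{i-1}\ge\epsilon_i-\sum_{l>i}\epsilon_l. \tag{15}
$$

The maps $t\mapsto\min\{t,\nu2^{i-1}\}$ and $t\mapsto t-\min\{t,\nu2^{i-1}\}$ are also $1$-Lipschitz. Hence $F$ and $F^*$ differ by at most $\sum_{l\ge i}\epsilon_l$ on each link of stage $i$, where $\epsilon_0=0$.

The two cross flows of stage $i$ add up to $\phi_i-\phi_{i-1}$. Summation by parts and (15) give

$$
g^T(F-F^*)=-\sum_{i=1}^d(G_i-G_{i-1})\Delta_{i-1}\ge\sum_{l=1}^d(G_l-2G_{l-1})\epsilon_l=25\sum_{l=1}^d2^l\epsilon_l .
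$$

Each stage has at most four links. So (13) gives

$$
|(D\gamma-g)^T(F-F^*)|\le\sum_{i=0}^d12\cdot2^i\sum_{l\ge i}\epsilon_l\le24\sum_{l=1}^d2^l\epsilon_l .
$$

Combining these estimates with (14) and (15), we obtain

$$
2|\Delta_0|\le\sum_{l=1}^d2^l\epsilon_l\le D\gamma^T(F-F^*)\le\frac\nu2 .
$$

Now suppose that $\phi/\nu$ is an integer. Each map $j\mapsto\min\{j,2^i-j\}$ with $i\ge1$ preserves parity. Thus $\phi_0^*/\nu$ is $0$ if $\phi/\nu$ is even, and $1$ if it is odd. Each of the $\nu$ valves of stage $0$ carries $\phi_0/\nu$. This is at most $1/4$ in the even case and at least $3/4$ in the odd case.

**Step 4:** *Show that $\phi$ passes through half of its range.*

By (13) and the capacities, every link flow $F'$ satisfies

$$
D|\gamma^T(F-F')|\le3\nu+\nu\sum_{i=1}^d(25i+6)4^i\le43\,\nu d4^d .
$$

Hence (14) gives $\chi(\phi'-\phi)\le0.11\,\nu2^d$. Taking $\phi'=0$ and $\phi'=\nu2^d$, we obtain

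$$
\phi\ge\tfrac14\nu2^d\ \Longrightarrow\ \chi\ge-0.44,\qquad\quad \phi\le\tfrac34\nu2^d\ \Longrightarrow\ \chi\le0.44 .
$$

For the return arcs, (11) reads

$$
1+\chi\le P\mu/\phi\le1+\chi+\mu .
$$

At the upper end of (12), we have $P\mu=2\nu2^d$. If $\phi\le\frac34\nu2^d$, then $8/3\le P\mu/\phi\le1.45$, which is false. At the lower end, we have $P\mu=\nu2^d/10$. If $\phi\ge\frac14\nu2^d$, then $0.56\le P\mu/\phi\le0.4$, which is also false.

**Step 5:** *Count the segments.*

By Step 4 and continuity, there are decreasing levels in (12) at which $\phi/\nu$ takes the consecutive integer values

$$
3\cdot2^{d-2},\ \ 3\cdot2^{d-2}-1,\ \ \dots,\ \ 2^{d-2}.
$$

By Step 3, the flows on all $\nu$ valves of stage $0$ change by at least $1/2$ between consecutive levels. Since $n\ge200D$, a complete path traverses the whole interval (12). Lemma 5.2 with $k=2^{d-1}$ completes the proof. $\square$

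**Corollary 5.5.** For every $\beta>0$ and infinitely many $n$, there is a table with at most $3\log_2n$ rows, unit weights, one sensitive cell and $U\le n$, on which every complete $\beta$-path has $\Omega_\beta(\sqrt n/\log^2n)$ segments. The table has $O(n\log n)$ cells, including its structural zeros.

*Proof.* Take $\nu=d$ sufficiently large in Theorem 5.4. Then $n=\Theta(d^44^d)$ and $n\ge4^{d+1}$. Hence $6d+5\le3\log_2n$ and $2^d=\Omega(\sqrt n/\log^2n)$. The table has at most $n$ columns. $\square$

## 6. Concluding remarks

For unit-weight CTA with polynomially bounded integer data, we have determined the best exponent of $n$ for following the central path by segments in a constant-size neighborhood, except in a narrow range of row counts. With $o(\log n/\log\log n)$ rows, the exponent is $1/4$, and a standard adaptive method attains it. With $3\log_2n$ rows, it is $1/2$. In that case the short-step bound of [10] can be improved by at most logarithmic factors, even if only one cell is sensitive.

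The hard tables are easy optimization problems, since the optimal adjustment on their network part is zero. The iterations are caused entirely by the shape of the central path. The constants in our bounds are large, and we make no claim about iteration counts on small tables.

Three questions remain open. The first is the exact dependence on $r$, which for unit weights lies between $2^{\Omega(r)}$ and $(rL)^{O(r)}$ until the general bound takes over. The second is whether Corollary 5.5 holds for positive tables whose only a priori bounds are nonnegativity, as in the test example of [10]. Theorem 4.1 covers such tables, but our lower bounds use structural zeros and finite upper bounds. The third is whether the long-step method of [10], with a line search, also benefits from a small number of rows.
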